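# The Expressivity of Conventional RoPE: Padded Fixed-Precision Transformers Recognize Exactly TC⁰

Claude

*Autonomous unpublished manuscript*

## Abstract

At fixed precision, conventional rotary position embeddings (RoPE) appear weak. Periodic schedules supply modular predicates, whereas the non-periodic schedule used in practice has been shown to add no regular language. We identify a setting in which this comparison is reversed. We study soft-attention transformers with one set of parameters for all lengths, constant-precision activations, and exact attention sums, whose input is followed by polynomially many blank symbols. If conventional rotations are rounded as a function of the relative offset, these transformers recognize exactly DLOGTIME-uniform TC⁰, the known upper bound for transformers of polynomial precision. If the schedule is periodic, or if rotations are rounded at absolute positions, no amount of padding lets them identify even the last input symbol. A single angle $\theta$ yields all of TC⁰ if and only if $\theta/2\pi$ is neither rational nor a Liouville number. The proof treats the phases of an irrational rotation as a second linear order on positions, and uses the two orders to turn blank padding into an addressable memory.

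## 1 Introduction

RoPE (Su et al., 2024) rotates queries and keys so that their dot product depends on the distance between two positions. Jerad et al. (2026) separate two regimes for this encoding at fixed precision. For periodic schedules they prove an exact characterization by past temporal logic with modular predicates. For the conventional schedule, whose rotations never repeat, they simulate the look-back operator $\mathbf Y$ up to a bounded length and leave an all-length characterization open. Li et al. (2026) then show that, in the same model, the conventional schedule recognizes only the regular languages already available without positional encodings (NoPE).

A second line of work appends blank *padding* symbols to the input (Pfau et al., 2024). With polynomial padding, transformers can attain their TC⁰ upper bound (Chiang, 2025; Chen et al., 2024). Merrill and Sabharwal (2025) prove this with hard attention and growing precision. London and Kanade (2025), Svete et al. (2026), and Li et al. (2026) prove it for soft attention with logarithmic precision and parameters that depend on the length. In this last setting the choice among standard encodings makes no difference (Li et al., 2026).

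Neither line of work finds an advantage in rotations that never repeat. We show that there is a large one. We keep the parameters and the precision of all activations fixed, compute attention sums exactly as in Yang et al. (2025), and allow polynomial padding. Conventional RoPE then yields **exactly uniform TC⁰** (Theorem 3.1), provided that keys are not rounded again after being rotated. The construction uses one forward pass and one rotary pair.

Both the place of rounding and the angle matter. Rounding at absolute positions, or using a periodic schedule, makes even $\Sigma^*a$ unrecognizable (Theorem 4.1). Irrationality alone is also insufficient: a single angle reaches TC⁰ precisely when it is not too well approximated by periodic ones (Theorem 4.2). Table 1 summarizes the results.

| Work | Parameters | Activation bits | Encoding | Padding | Result |
|---|---|---|---|---|---|
| Jerad et al. | fixed | $O(1)$ | periodic RoPE | none | LTL[P, MOD] |
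| Li et al. | fixed | $O(1)$ | conventional, absolute rounding | none | same regular languages as NoPE |
| Li et al. | vary with $n$ | $\Theta(\log n)$ | any standard one | polynomial | L-uniform TC⁰ |
| **Theorem 4.1** | fixed | $O(1)$ | NoPE, periodic, or absolute rounding | any | misses $\Sigma^*a$ |
| **Theorem 3.1** | fixed | $O(1)$ | conventional, relative rounding | polynomial | **exactly TC⁰** |

*Table 1: Soft-attention transformers with RoPE. Attention sums are rounded in the first three rows and exact in the last two.*

## 2 Preliminaries

We write $w=w_1\cdots w_n$ for a string over an alphabet $\Sigma$. Intervals of positions are intervals of integers. The bracket $[P]$ is $1$ if $P$ holds and $0$ otherwise, and $\|x\|$ is the distance from $x$ to the nearest integer.

### 2.1 Majority Logic

The logic $\mathrm{FO{+}M}^2$ has variables ranging over $[1,n]$, atoms $y<y'$ and $\pi_\sigma(y)$ (meaning $w_y=\sigma$), Boolean connectives, and two quantifiers. One is $\exists y$. The other is the **majority-of-pairs** quantifier $\mathrm M(y,y')$, which asserts that more than $n^2/2$ pairs satisfy a formula.

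Throughout, TC⁰ means DLOGTIME-uniform TC⁰. A language is in TC⁰ if and only if an $\mathrm{FO{+}M}^2$ sentence defines it (Barrington et al., 1990).

### 2.2 Transformers

**Finite precision.** Fix a power of two $\kappa\ge2$ and let $u=1/\kappa$. A transformer stores numbers in $\mathbb F=u\mathbb Z\cap[-U,U]$, where the integer $U$ does not depend on the input. The map $\operatorname{rd}$ rounds down to $\mathbb F$, saturating at $\pm U$.

**Soft attention.** A transformer has finitely many layers and heads. Each position holds a state, a vector over $\mathbb F$ that initially encodes its token. A head maps the state at position $t$ to a query $\mathbf q_t\in\mathbb F^D$, a key $\mathbf k_t\in\mathbb F^D$, and a value $v_t\in\mathbb F$. From the scores $S_{t,j}$ defined below, it computes

$$
e_{t,j}=\operatorname{rd}(\exp S_{t,j}),\qquad
o_t=\operatorname{rd}\left(\frac{\sum_{j\le t}e_{t,j}v_j}{\sum_{j\le t}e_{t,j}}\right),
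$$

with $o_t=0$ if the denominator vanishes. The new state is a function of the old state and the head outputs. Position-wise maps are arbitrary functions between finite sets, and so can be realized by ReLU networks. Following Yang et al. (2025), the two sums are not rounded. On $N$ positions they occupy $O(\log N)$ bits.

**Padding.** The transformer reads $\mathrm{BOS}\,w\,\square^m$, with BOS at position $0$, and accepts according to its state at the last position. **Polynomial padding** means $m=(n+2)^c$ for a fixed integer $c\ge1$.

### 2.3 Absolute and Relative Rounding

For a **schedule** $\Theta=(\theta_1,\dots,\theta_{D/2})$, let $\mathbf R_m$ be block diagonal with blocks

$$
\begin{pmatrix}\cos m\theta_d&-\sin m\theta_d\\ \sin m\theta_d&\cos m\theta_d\end{pmatrix}.
$$

The schedule is **conventional** if $\theta_d=\beta^{-2(d-1)/D}$ for a rational base $\beta>0$, so that $\theta_1=1$. It is **periodic** if every $\theta_d/2\pi$ is rational. As in Jerad et al. (2026), the realized matrix is the entrywise rounding $\widehat{\mathbf R}_m=\operatorname{rd}(\mathbf R_m)$.

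The identity $\mathbf R_j^\top\mathbf R_t=\mathbf R_{t-j}$ gives two expressions for the ideal score. After rounding they differ:

$$
S^{\mathrm{abs}}_{t,j}=\operatorname{rd}\big(\mathbf k_j^\top\widehat{\mathbf R}_j^\top\widehat{\mathbf R}_t\,\mathbf q_t\big),
\qquad
S^{\mathrm{rel}}_{t,j}=\operatorname{rd}\big(\mathbf k_j^\top\widehat{\mathbf R}_{t-j}\,\mathbf q_t\big).
$$

We call these **absolute** and **relative rounding**. The first models a cache of rotated, rounded keys. The second preserves the shift invariance of RoPE. It models a cache of unrotated keys that are rotated when read, as in pre-RoPE key quantization (Hooper et al., 2024). Our construction also works when that rotation is performed on each vector separately with $O(\log N)$ working bits (Appendix B.6).

We write $\mathrm{pSMAT}[\Theta]$ for the class of languages recognized with schedule $\Theta$, relative rounding, and polynomial padding.

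### 2.4 Diophantine Angles

**Definition 2.1.** For an integer $\nu\ge1$, an angle $\theta=2\pi\alpha$ is **$\nu$-Diophantine** if $\|m\alpha\|\ge(2m)^{-\nu}$ for all $m\ge1$.

An angle is $\nu$-Diophantine for some $\nu$ exactly when $\alpha$ is neither rational nor a Liouville number.

**Proposition 2.2.** *The angle $\theta=1$ is $41$-Diophantine.*

*Proof.* Mahler (1953) proved that $|\pi-a/b|>b^{-42}$ for all integers $a,b\ge2$. Let $k$ be the integer nearest to $m/2\pi$. If $k=0$, then $\|m/2\pi\|\ge1/2\pi$. Otherwise $2\le2k\le m$, and $\|m/2\pi\|=(k/\pi)\,|\pi-m/(2k)|>m^{-41}/2\pi$. Both bounds exceed $(2m)^{-41}$. ∎

## 3 A Characterization of Padded Conventional RoPE

The following is our main result. Sections 3.1 and 3.2 outline the two inclusions, which are proved in Appendices A and B.

**Theorem 3.1.** *For every conventional schedule $\Theta$,*

$$
\mathrm{pSMAT}[\Theta]=\mathrm{FO{+}M}^2=\mathrm{TC}^0 .
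$$

### 3.1 From Transformers to TC⁰

Each layer consists of table lookups, iterated sums, and comparisons. The only delicate step is to round the rotations correctly. Baker's theorem keeps their entries far enough from the rounding boundaries for this to be done in TC⁰.

**Lemma 3.2.** *If all angles of $\Theta$ are algebraic, then $\mathrm{pSMAT}[\Theta]\subseteq\mathrm{TC}^0$.*

### 3.2 From Majority Logic to Transformers

The converse holds with parameters that do not depend on the angle.

**Lemma 3.3.** *Fix $D$ and $\nu$, and let $L\in\mathrm{TC}^0$. There are a transformer with relative rounding and an integer $c$ with the following property. For every schedule whose first angle is $\nu$-Diophantine, every string $w$, and every $m\ge(|w|+2)^c$, the transformer accepts $\mathrm{BOS}\,w\,\square^m$ if and only if $w\in L$.*

Theorem 3.1 follows from the two lemmas and Proposition 2.2. The construction has four steps.

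**A second order.** Let $x_t\in[0,1)$ be the fractional part of $t\theta_1/2\pi$, called the **phase** of $t$. The sign of a rotary score compares two phases. A head can therefore count the earlier marked positions whose phase is smaller than its own.

**A grid.** The phase repeatedly returns close to $0$, and the positions after each return almost repeat the phases of $0,1,2,\dots$. We use each such stretch as a row. Positions with nearly equal phases form a column. The transformer can delimit the rows exactly, even though all padding symbols are identical.

**A memory.** To write to an address, a row marks one column on each side of that address. A later position at the address subtracts the number of right marks below its phase from the number of left marks below its phase. All other addresses cancel, so it obtains the number of rows that wrote there.

**Quantifiers.** Each row represents an assignment to the variables. Satisfying assignments write to an address determined by their free variables, and reading that address evaluates a quantifier. Enumerating assignments in the padding to evaluate $\mathrm{FO{+}M}^2$ is the strategy of Merrill and Sabharwal (2025). They keep addresses in high-precision activations. Here no position can store an address, so every number is represented as a difference of counts.

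**Connection to relative encodings.** Jiang et al. (2025) show that a purpose-built relative encoding lets counting attention read its whole input during chain of thought. Lemma 3.3 obtains such access from the standard rotary angle, in constant depth and without generated tokens. Our use of BOS as a phase reference follows Jerad et al. (2026).

### 3.3 Consequences

**Look-back and state tracking hold at all lengths.** TC⁰ contains every star-free language. Padded conventional RoPE therefore recognizes $\Sigma^*a$, $\Sigma^*ab\Sigma^*$, and the Flip-Flop language of Liu et al. (2023) with no length bound. It also recognizes $(aa)^*$, Parity, and $\mathrm{Copy}=\{vv:v\in\{0,1\}^*\}$.

**The angle needs no tuning.** The set of $\alpha\in[0,1]$ that violate Definition 2.1 for $\nu=41$ has measure at most $\sum_{m\ge1}2(2m)^{-41}<10^{-12}$. The parameters constructed for $\theta_1=1$ work unchanged for every $\alpha$ outside this set.

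## 4 The Role of Rounding and of the Angle

We now show that the hypotheses of Lemma 3.3 cannot be dropped. The proofs are in Appendix C.

### 4.1 Absolute Rounding and Periodic Schedules

Call a transformer **labeled** if positions influence its embeddings and scores only through a map $\lambda$ from positions to a finite set. This covers:

- NoPE and every finite-precision absolute encoding;
- absolute rounding with any schedule, by taking $\lambda(t)=\widehat{\mathbf R}_t$;
- rounding of the rotated queries and keys, by taking $\lambda(t)$ to be the map $\mathbf k\mapsto\operatorname{rd}(\mathbf R_t\mathbf k)$ on $\mathbb F^D$;
- relative rounding with a periodic schedule, by taking $t$ modulo the period.

**Theorem 4.1.** *Let $L$ be a language. Suppose there are distinct letters $a,c$ and a string $z$ such that, for all nonempty $v\in\{a,c\}^*$, we have $vz\in L$ exactly when $v$ ends in $a$. Then no labeled transformer recognizes $L$, for any padding function $m(n)\ge1$.*

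The theorem applies to $\Sigma^*a$, with $z$ empty, and to $\Sigma^*ab\Sigma^*$ over $\{a,b,c\}$, with $z=b$. Its proof starts from the known observation that counting attention summarizes a prefix in $O(\log n)$ bits (Huang et al., 2025; Jiang et al., 2025).

### 4.2 Liouville Angles

A Liouville angle imitates a periodic one over ranges of superpolynomial length. This gives an exact criterion for a single rotating pair.

**Theorem 4.2.** *Let $\Theta=(\theta,0,\dots,0)$. Then $\mathrm{TC}^0\subseteq\mathrm{pSMAT}[\Theta]$ if and only if $\theta/2\pi$ is neither rational nor a Liouville number.*

## 5 Discussion

**Two roundings.** Absolute rounding reduces each position to one of finitely many labels. Relative rounding also produces finitely many scores, but its boundaries move with the query. Different queries then partition the prefix in different ways, and with an irrational angle they eventually separate any two positions. Padding supplies enough queries to use this information.

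**Limitations.** Our model adds exact sums, padding, and relative rounding to that of Jerad et al. (2026), and it uses non-strict causal masking. Theorem 3.1 does not characterize their model, and it is consistent with the collapse theorem of Li et al. (2026). The padding exponent in our proof is very large, and we make no claim that training finds the construction. We round down by default. Appendix B.6 extends the lower bound to rounding to nearest, given an unrotated pair and rotations at working precision. The exact power of relative rounding without padding remains open.

**Architectural implications.** Quantizing keys before or after rotation is usually compared in terms of numerical error. Theorems 3.1 and 4.1 show that the choice can also determine which languages are recognizable. They further show that making a schedule periodic, which helps on modular languages, has a cost once the model is given padding.

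## A Proofs: The Upper Bound

We use three published results.

1. *Hermite–Lindemann* (Baker, 1975, Ch. 1). If $\xi\neq0$ is algebraic, then $e^\xi$ is transcendental.
2. *Baker's theorem* (Baker, 1975, Thm. 3.1). Fix logarithms $l_1,l_2$ of nonzero algebraic numbers and a degree bound. There is a constant $C$ such that, for all algebraic $\beta_0,\beta_1,\beta_2$ within that degree bound and of height at most $h\ge2$, the number $\beta_0+\beta_1l_1+\beta_2l_2$ is zero or has modulus greater than $h^{-C}$.
3. Iterated addition, iterated multiplication, and division of integers are in TC⁰ (Hesse et al., 2002).

**Proof of Lemma 3.2.** We first compute $\widehat{\mathbf R}_m$ from $m$ in unary. The cases $m=0$ and $\theta_d=0$ are trivial, so let $m\ge1$ and $\theta=\theta_d\neq0$.

A rounding boundary in $[-1,1]$ is rational. It therefore equals $\cos y$ for some $y$ with $e^{iy}$ algebraic, and

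$$
|\cos m\theta-\cos y|=2\left|\sin\tfrac{m\theta+y}{2}\right|\left|\sin\tfrac{m\theta-y}{2}\right|.
$$

Each sine factor is at least a constant times $|im\theta\pm iy-2k\,i\pi|$ for some integer $k=O(m)$. This linear form is nonzero by (1), so it has modulus at least $(m+1)^{-O(1)}$ by (2). The same argument applies to $\sin m\theta=\cos(m\theta-\pi/2)$.

Hence an approximation of each entry to within $(m+1)^{-C'}$, for a suitable constant $C'$, determines its rounding. We obtain $O(\log(m+1))$ bits of $\theta$ by testing all candidates in parallel for a sign change of its minimal polynomial within a fixed isolating interval. We then sum $O(m)$ terms of the Taylor series using (3).

Given these matrices, each $e_{t,j}$ is a fixed finite function of two states and $\widehat{\mathbf R}_{t-j}$. After scaling, the attention sums are sums of polynomially many bounded integers, and finitely many comparisons determine $o_t$. Thus each layer is computable in TC⁰. The number of layers is constant. ∎

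## B Proofs: The Lower Bound

Fix $\nu$, and let $\theta_1=2\pi\alpha$ be $\nu$-Diophantine. The phases $x_t$ are pairwise distinct, and $x_0=0$. Since attention is causal, we may run the transformer on the infinite string $\mathrm{BOS}\,w\,\square\square\cdots$. Asymptotic statements hold for all $n\ge n_0$, where $n_0$ and the implied constants are independent of $w$ and $\alpha$. We take $U$ large enough to hold the finitely many constants we use.

### B.1 Counting in Two Orders

A set $X$ of positions, which may depend on $w$ and $\alpha$, is **definable** if a transformer independent of $w$ and $\alpha$ computes its indicator in one coordinate. The positions carrying a given token form a definable set. Transformers can be stacked and run side by side, so definable sets are closed under Boolean operations. An integer $M\ge1$ is a **definable length** if $[0,M)$ is definable. Put

$$
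\#X(t)=|\{j\in X:j\le t\}|,\qquad
\operatorname{rk}X(t)=|\{j\in X:j\le t,\ x_j<x_t\}|.
$$

A **count term** is a fixed integer linear combination of functions $\#X$ with $X$ definable. Constants are count terms, because $\#\{0\}=1$.

**Lemma B.1.** *Let $\zeta$ be a count term.*

1. *The set $\{t:\zeta(t)\ge0\}$ is definable.*
2. *Let $M$ be a definable length, let $X_1,\dots,X_h\subseteq[0,M)$ be definable, and let $a_1,\dots,a_h$ be integers. Then $\{t\ge2M:\sum_ia_i\operatorname{rk}X_i(t)+\zeta(t)\ge0\}$ is definable.*

*Proof.* Part 1 is the usual counting construction (Yang et al., 2025). Write $\zeta(t)=\sum_{j\le t}b(j)$, where $b(j)$ is a bounded integer determined by the membership of $j$ in definable sets. Use zero keys and values $b(j)$. All weights equal $1$, so $o_t\ge0$ exactly when $\zeta(t)\ge0$.

For part 2, use only the first rotary pair and set all other query and key coordinates to zero. Every query is $(1/2,0)$. A position is *passive* if its key is $(0,0)$ and *active* if its key is $(0,u)$. A passive position has weight $1$. An active position $j$ has score $-u$ if $\sin2\pi(x_t-x_j)<0$, and score $0$ otherwise. Since $\operatorname{rd}(e^{-u})=1-u$, its weight satisfies

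$$
\kappa\,e_{t,j}=\kappa-1+[\sin2\pi(x_t-x_j)\ge0].\tag{1}
$$

*Halves of the circle.* The set $\{1\}$ is definable by part 1. Make BOS active with value $1$. Make all other positions passive, with value $-1$ at position $1$ and value $0$ elsewhere. For $t\ge1$, the output is negative exactly when $x_t>1/2$. So each position knows whether its phase is in the lower or the upper half of $[0,1)$.

*Moving the plain counts.* Let $a(j)=\sum_ia_i[j\in X_i]$. For $t\ge2M$, the quantity to be tested equals

$$
\sum_{j<M}a(j)\big(\kappa-1+[x_j<x_t]\big)+\zeta'(t),\tag{2}
$$

where $\zeta'=\zeta-(\kappa-1)\sum_ia_i\#X_i$. For each set $Y$ occurring in $\zeta'$, let $Y_0=Y\cap[0,M)$ and

$$
Y'=[M,M+|Y_0|)=\{t\ge M:\#[M,\infty)(t)\le\#Y_0(t)\}.
$$

This set is definable by part 1, and $\#Y=\#(Y\setminus Y_0)+\#Y'$ at all $t\ge2M$. At these positions we can therefore write $\zeta'(t)=\sum_{M\le j\le t}b(j)$, with $b$ as in part 1.

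*The test.* Use one head for each half of the circle. In the head for a given half:

- a position $j<M$ in that half is active, with value $\kappa a(j)$;
- a position $j<M$ in the other half is passive, with value $a(j)(\kappa-1+[x_j<1/2])$;
- a position $j\ge M$ is passive, with value $b(j)$.

Position $t\ge2M$ consults the head for its own half. For $j<M$ in the same half, $\sin2\pi(x_t-x_j)\ge0$ exactly when $x_j<x_t$. For $j$ in the other half, $x_j<x_t$ exactly when $x_j<1/2$. By (1), the numerator of this head equals (2), so $o_t\ge0$ exactly when (2) is nonnegative. ∎

Equalities can also be tested, as conjunctions of two inequalities.

**Lemma B.2.** *The lengths $1$ and $n+1$ are definable. If $M$ and $M'$ are definable lengths, then so is $M+M'$, and the set $\{M\}$ is definable. If $X\subseteq[M,\infty)$ is definable and infinite, its $M$-th element is a definable length.*

*Proof.* The first two prefixes consist of BOS and of the non-padding positions. The prefix $[0,M+M')$ is given by $t+1\le\#[0,M)(t)+\#[0,M')(t)$, where $t+1$ is the count of all positions. We have $\{M\}=[0,M+1)\setminus[0,M)$. The positions before the $M$-th element of $X$ are those with $\#X(t)<\#[0,M)(t)$. ∎

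### B.2 Long Lengths with Small Phase

**Lemma B.3.** *Let $0<\delta\le1$. Every open arc of length $\delta$ in $\mathbb R/\mathbb Z$ contains the phase of a position in $[t,\,t+(4/\delta)^{\nu+1}]$, for every $t$.*

*Proof.* By Dirichlet's approximation theorem, some $m$ with $1\le m\le\lceil1/\delta\rceil\le2/\delta$ has $\eta=\|m\alpha\|<\delta$. Definition 2.1 gives $\eta\ge(\delta/4)^\nu$. The phases of $t,t+m,\dots,t+\lceil1/\eta\rceil m$ go around the circle in steps of size $\eta$, so they meet the arc. Finally, $\lceil1/\eta\rceil m\le(2/\eta)(2/\delta)\le(4/\delta)^{\nu+1}$. ∎

**Lemma B.4.** *For every definable length $M>n$ and every constant $C$, there is a definable length $M'$ with $M^C\le M'\le M^{O(1)}$ and $x_{M'}<M^{-C}$.*

*Proof.* For a definable length $K>n$, put $\delta=\min_{1\le j<K}x_j$ and

$$
X=\{t\ge2K:x_t<\delta\}=\{t\ge2K:\operatorname{rk}[1,K)(t)=0\}.
$$

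Let $K^+$ be the $K$-th element of $X$. It is a definable length by Lemmas B.1 and B.2.

We have $\delta\ge(2K)^{-\nu}$, so Lemma B.3 gives $K^+\le K^{O(1)}$. The arc $(0,\delta)$ contains no phase of a position in $[1,K)$, so the same lemma gives $(4/\delta)^{\nu+1}>K-2$. With $\gamma=1/(2\nu+2)$ and $n$ large, it follows that

$$
x_{K^+}<\delta\le K^{-\gamma}.
$$

If two elements of $X$ differ by $m\geq1$, then $(2m)^{-\nu}\le\|m\alpha\|<\delta$, so $m>K^{\gamma/\nu}/2$. Hence $K^+\ge(K-1)K^{\gamma/\nu}/2\ge K^{1+\gamma/(2\nu)}$.

Starting from $M$, a constant number of steps $K\mapsto K^+$ reaches some $K\ge M^{C/\gamma}$. One more step gives $M'$. ∎

### B.3 The Grid

Fix constants $k\ge2$ and $B\geq 2$, to be chosen in Section B.5. Let

$$
\Delta(m)=\min_{1\le i\le m}\|i\alpha\|\ge(2m)^{-\nu}.
$$

Apply Lemma B.4 to $n+1$ to obtain $H$, set $W=3H$, and apply it to $H$ to obtain $J$. With sufficiently large exponents, these definable lengths are $n^{O(1)}$ and satisfy

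$$
H>n^k,\qquad 3Bx_H<\Delta(n)/2,\qquad x_J<\Delta(BW)/2\le\Delta(n)/2.\tag{3}
$$

**Rows and banks.** Put $E_0=2(J+BW+1)$. A **tick** is a position $\tau\ge E_0$ with $x_\tau<x_J$. By (3), distinct ticks are more than $BW$ apart. The **row** of $\tau$ is $[\tau,\tau+BW)$. For $1\le b\le B$, its **bank** $b$ is $[\tau+(b-1)W,\tau+bW)$. The **offset** of a position is its distance from the start of its bank.

For $0\le m\le BW$ we have $x_m\le1-\Delta(BW)$. Therefore, with no reduction modulo $1$,

$$
x_{\tau+m}=x_m+x_\tau\qquad\text{and}\qquad x_{J+m}=x_m+x_J.\tag{4}
$$

**Passes.** For $p=1,\dots,B$, **pass** $p$ consists of the rows of the first $H$ ticks that are at least $2E_{p-1}$. We number these rows $r=0,\dots,H-1$ and let $E_p$ be the next tick. Let $C_{p,b}$ be the set of positions of pass $p$ that lie in bank $b$.

**Columns.** The **column** of $t\in C_{p,b}$ is $\operatorname{rk}[(b-1)W,bW)(t)$.

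**Lemma B.5.**

1. *The sets $C_{p,b}$ and the lengths $E_p$ are definable, and $E_B=n^{O(1)}$.*
2. *On $C_{p,b}$ with $b<B$, the row number and the offset are given by count terms.*
3. *Each bank of each row has exactly one position in each column $1,\dots,W$. If two positions have the same bank number and different columns, then the one with the smaller column has the smaller phase, whatever their rows and passes.*

*Proof.* (1) For $0\le b\le B$, let $T_b=\{\tau+bW:\tau\text{ is a tick}\}$. By (4),

$$
T_b=\{t\ge E_0+bW:\ x_{bW}<x_t<x_{J+bW}\}.
$$

The singletons $\{bW\}$ and $\{J+bW\}$ are definable and lie in $[0,E_0/2)$. So $T_b$ is definable by Lemma B.1. A position lies in bank $b$ of some row exactly when $\#T_{b-1}>\#T_b$ there.

Suppose that $E_{p-1}$ is definable, and let $A_p=T_0\cap[2E_{p-1},\infty)$. Then $E_p$ is the $(H+1)$-th element of $A_p$, which is definable by Lemma B.2. A position in a row belongs to pass $p$ exactly when $1\le\#A_p\le H$. Since $x_J\ge(2J)^{-\nu}$, Lemma B.3 bounds the wait for the next tick by $n^{O(1)}$. Hence $E_p\le2E_{p-1}+n^{O(1)}$.

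(2) The row number is $r=\#A_p-1$. In row $r$, before bank $B$, we have $\#C_{p,B}=rW$. So the offset is $\#C_{p,b}-\#C_{p,B}-1$.

(3) The phases of positions in $[0,BW)$ differ pairwise by at least $\Delta(BW)$, and $0<x_\tau<\Delta(BW)$ for every tick. By (4), the column of $\tau+m$ is therefore the rank of $x_m$ among the phases of $[(b-1)W,bW)$. Moreover, $x_m<x_{m'}$ implies $x_{\tau+m}<x_{\tau'+m'}$ for all ticks $\tau,\tau'$. ∎

Every position of pass $p$ is at least $2E_{p-1}$. Within pass $p$, Lemma B.1 thus permits tests involving $\operatorname{rk}X$ for any definable $X\subseteq[0,E_{p-1})$. This covers columns, sets of input positions, and sets in earlier passes.

### B.4 Computing with Rows

A **sequence** is a function $f:[0,H)\to\mathbb Z$, which may depend on $w$ and $\alpha$. It has **level** $\ell\ge1$ if, for every pass $p\ge\ell$ and every bank $b\in[\ell,B-\ell]$, some count term equals $f(r)$ at all positions of $C_{p,b}$ in row $r$, for every $r$.

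The sequences $1$, $n$, and $r$ have level $1$. Integer linear combinations preserve levels, and level $\ell$ implies level $\ell+1$.

The next lemma isolates one row's contribution to a count by adding it early in the row and subtracting it late, in the manner of uncomputation (Bennett, 1973).

**Lemma B.6.** *Suppose that, for all $p\ge\ell$ and $b\in[\ell,B-\ell]$, a definable set $\Phi_{p,b}\subseteq C_{p,b}$ has exactly $g(r)$ positions in row $r$. Then $g(r)$, the prefix sum $\sum_{s\le r}g(s)$, and the total $\sum_{s<H}g(s)$ have level $\ell+1$.*

*Proof.* In row $r$ of pass $p$, at every bank strictly between $\ell$ and $B-\ell$,

$$
\#\Phi_{p,\ell}=\sum_{s\le r}g(s),\qquad\#\Phi_{p,B-\ell}=\sum_{s<r}g(s).
$$

Their difference is $g(r)$. In passes after $\ell$, the total is $\#\Phi_{\ell,\ell}$. ∎

For a letter $\sigma$, let $I_\sigma=\{i\in[1,n]:w_i=\sigma\}$. For $j\in[1,n]$, let

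$$
\rho_\sigma(j)=|\{i\in I_\sigma:x_i\le x_j\}|.
$$

**Lemma B.7.** *Let $f,g,h$ have level $\ell$. Each sequence below has level $\ell+2$, as do its prefix sum and its total.*

1. *Gate: $f(r)\cdot[h(r)\ge0]$, provided that $0\le f\le W$.*
2. *Input: $[\rho_\sigma(f(r))\ge h(r)]$, provided that $1\le f\le n$.*
3. *Join: $\big[\,|\{s\in[0,H):f(s)=g(r)\}|\ge h(r)\,\big]$, provided that $0\le g<H$.*

*Proof.* In each case we construct the sets required by Lemma B.6.

(1) Take the positions of $C_{p,b}$ whose offset is less than $f(r)$ and whose row satisfies $h(r)\ge0$.

(2) Take the positions of $C_{p,b}$ whose offset is $f(r)$ and at which $\operatorname{rk}I_\sigma\ge h(r)$. A position with offset $j\in[1,n]$ has the form $t=\tau+3(b-1)H+j$. Its phase is $x_j+\varepsilon$, where $\varepsilon=x_\tau+3(b-1)x_H$ lies in $(0,\Delta(n))$ by (3). There is no reduction modulo $1$, since $x_j\le1-\Delta(n)$. Input phases differ by at least $\Delta(n)$, so $\operatorname{rk}I_\sigma(t)=\rho_\sigma(j)$.

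(3) For $b\in[\ell,B-\ell]$, let $Z_b^-$ consist of the positions of $C_{\ell,b}$ whose column is $3f(s)+1$, where $s$ is their row. Define $Z_b^+$ in the same way with column $3f(s)+3$. Row $s$ contributes one position to each set if $0\le f(s)<H$, and none to either set otherwise.

Let $p>\ell$, and let $t\in C_{p,b}$ be the position of row $r$ in column $3g(r)+2$. No element of $Z_b^\pm$ lies in this column. Lemma B.5(3) gives

$$
\operatorname{rk}Z_b^-(t)=|\{s:0\le f(s)\le g(r)\}|,\qquad
\operatorname{rk}Z_b^+(t)=|\{s:0\le f(s)<g(r)\}|.
$$

The difference is the number of $s$ with $f(s)=g(r)$. Put $t$ in $\Phi_{p,b}$ if this difference is at least $h(r)$, and apply Lemma B.6 at level $\ell+1$. ∎

### B.5 Evaluating a Sentence

**Proof of Lemma 3.3.** Let $\varphi$ be an $\mathrm{FO{+}M}^2$ sentence defining $L$.

*Replacing the letter predicates.* We rewrite $\varphi$ using the binary atoms $\rho_\sigma(y)\ge z$. In terms of these atoms,

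$$
\begin{aligned}
\rho_\sigma(y')<\rho_\sigma(y)&\iff\exists z\,\big(\rho_\sigma(y)\ge z\wedge\neg(\rho_\sigma(y')\ge z)\big),\\
x_{y'}<x_y&\iff\textstyle\bigvee_{\sigma}\ \rho_\sigma(y')<\rho_\sigma(y),\\
w_y=\sigma&\iff\exists z\,(\rho_\sigma(y)\ge z)\ \wedge\ \forall y'\,\big(x_{y'}<x_y\to\rho_\sigma(y')<\rho_\sigma(y)\big).
\end{aligned}
$$

The second line holds because each $\rho_\sigma$ is nondecreasing in phase order and $\rho_{w_y}$ increases at $y$. The forward direction of the third line follows for the same reason. For its converse, suppose that $w_y\ne\sigma$ and $\rho_\sigma(y)\ge1$. The element $y'\in I_\sigma$ with the largest phase below $x_y$ then has $\rho_\sigma(y')=\rho_\sigma(y)$, so the right side fails.

Let $y_0,\dots,y_{k-1}$, with $k\ge2$, include all variables of the rewritten sentence. The number of operations below depends only on this sentence, and each raises the level by at most $2$. We choose $B$ larger than twice the highest level reached, and call the resulting sequences *available*.

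*Digits.* The constants $n^i$ for $i\le k$ are available, because $n^{i+1}$ is the total of the gate $n^i[r<n]$. The constant $\lfloor n^2/2\rfloor+1$ is the total of $[2r\le n^2]$.

Let $a$ and $a'$ be among $1,n,\dots,n^k$. The sequence $ar$ is the prefix sum of the constant $a$, minus $a$. The indicator $[a\mid r]$ is the join with $f(s)=as$, $g(r)=r$, and $h=1$. So

$$
a'\lfloor r/a\rfloor=\sum_{s\le r}a'\,[a\mid s]-a'
$$

is available. For $i<k$, we obtain the $i$-th base-$n$ digit $d_i(r)$ and its weighted form:

$$
d_i(r)=\lfloor r/n^i\rfloor-n\lfloor r/n^{i+1}\rfloor,\qquad
n^id_i(r)=n^i\lfloor r/n^i\rfloor-n^{i+1}\lfloor r/n^{i+1}\rfloor.
$$

Row $r$ represents the assignment $y_i=1+d_i(r)$. The rows $r<n^k$ represent every assignment exactly once.

*Induction on formulas.* Let $\chi_\psi(r)\in\{0,1\}$ be the truth value of a subformula $\psi$ under the assignment of row $r$. We show that $\chi_\psi$ is available.

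Order atoms are gates, and the atoms $\rho_\sigma(y_i)\ge y_{i'}$ are input operations. Negation is $1-\chi_\psi$, and conjunction is the gate $[\chi_\psi+\chi_{\psi'}-2\ge0]$.

Suppose that a quantifier binds the variables of $\psi$ with indices in a set $Y$. Define

$$
g(r)=\sum_{i<k,\ i\notin Y}n^id_i(r),\qquad
f(s)=(g(s)+1)\cdot\chi_\psi(s)\cdot[s<n^k]-1.
$$

Then $0\le g<n^k<H$, and two gates produce $f$. We have $f(s)=g(r)$ exactly when $s<n^k$, row $s$ satisfies $\psi$, and rows $s$ and $r$ agree on the variables outside $Y$. The number of such $s$ is the number of satisfying choices for the bound variables. A join with $h=1$ evaluates $\exists$, and a join with $h=\lfloor n^2/2\rfloor+1$ evaluates $\mathrm M$.

*Readout.* The sequence $\chi_\varphi$ is constantly $[w\in L]$. If its level is $\ell$, let $\Phi$ be the set of positions of $C_{\ell,\ell}$ at which its count term equals $1$. For $n\ge n_0$, the test $\#\Phi\ge1$ gives the correct answer at every position from $E_B$ on. Choose $c$ such that $E_B\le(n+2)^c$.

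Every fixed position is definable, so Lemma B.1(1) can test whether $w$ equals a given string. This handles the finitely many inputs with $n<n_0$. ∎

### B.6 Other Rounding Conventions

The arithmetic of the transformer enters the lower bound only through Lemma B.1. Every application of that lemma above has $a(j)\in\{0,\pm1\}$.

**Rotation at working precision.** Suppose that queries and cached keys are rotated separately at a working precision, and only the score is rounded to $\mathbb F$. Passive keys still give score $0$. An active key gives an approximation of $(u/2)\sin((t-j)\theta_1)$, and $t>j$ wherever the output is used. For $1\le m\le N$,

$$
|\sin m\theta_1|\ge2\|2m\alpha\|\ge2(4N)^{-\nu}.
$$

So $O(\log N)$ working bits preserve the sign of the score and keep its modulus below $u$. Equation (1) is unchanged, and Lemma 3.3 holds.

**Rounding to nearest.** Suppose in addition that $\operatorname{rd}$ rounds to nearest and that one pair is unrotated. With query $(1/2,0)$ in that pair, a key can add any bounded multiple of $u/2$ to its score.

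Fix a constant $C$. If $u$ is small enough, consecutive values of $\exp$ on $\mathbb F$ below $(C+1)u$ differ by less than $u$. For large $U$, each of the weights $0,u,\dots,Cu$ is then attained. Let $S^*$ be the least score with weight $u$, so that $S^*-u$ has weight $0$.

For odd $z$, a position with weight $iu$ and value $(z+1)u/2$ contributes $iz$ to

$$
\frac{2}{u^2}\sum_{j\le t}e_{t,j}\,(v_j-u/2).\tag{5}
$$

A passive position can thus contribute any integer in $[-C,C]$. An active position with unrounded score $S^*-u/2+(u/2)\sin((t-j)\theta_1)$ can contribute $\pm3\,[\sin((t-j)\theta_1)>0]$.

Contributions $3[\sin t\theta_1>0]$ from BOS and $-1$ from position $1$ identify the halves of the circle. After moving the plain counts as in Lemma B.1, we can make (5) equal to $3Z+1$, where $Z$ is the integer being tested. This number is never zero, so no tie occurs, and $o_t\ge u$ exactly when $Z\ge0$. Hence Lemma 3.3 holds in this model for all sufficiently small $u$.

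## C Proofs: Inexpressibility Results

The **trace** of a position consists of its token, its label if there is one, and its states at all layers. A fixed transformer has finitely many possible traces.

### C.1 Labeled Transformers

**Proof of Theorem 4.1.** Suppose that a labeled transformer recognizes $L$. For $v\in\{a,c\}^*$, let $\operatorname{hist}(v)$ record how often each trace occurs at positions $0,\dots,|v|$ on an input that begins with $\mathrm{BOS}\,v$. This is well defined by causality, and it determines $|v|$.

The contribution of these positions to an attention sum at any $t\ge|v|$ depends only on $\operatorname{hist}(v)$ and on the state and label at $t$. By induction on layers, $\operatorname{hist}(v)$ and the remaining tokens determine all later states. In particular, $\operatorname{hist}(v)$ determines whether the padded string $vz$ is accepted. For nonempty $v$, it therefore determines the last letter of $v$.

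That letter, the label $\lambda(|v|)$, and $\operatorname{hist}(v)$ determine the states at position $|v|$, one layer at a time. Subtracting the resulting trace gives the histogram of $v$ without its last letter. Repeating this recovers all of $v$.

Thus $\operatorname{hist}$ is injective on $\{a,c\}^n$. But it takes only $n^{O(1)}$ values there, which is fewer than $2^n$ for large $n$. ∎

### C.2 A Single Angle

**Proof of Theorem 4.2.** Let $\alpha=\theta/2\pi$. If $\alpha$ is neither rational nor Liouville, Lemma 3.3 applies. If it is rational, Theorem 4.1 excludes $\Sigma^*a$.

Let $\alpha$ be Liouville, and suppose that a transformer recognizes Copy with polynomial padding. Choose an integer $c\ge2$ such that, for large $n$, a padded input of length $2n$ has fewer than $n^c$ positions. The matrix $\widehat{\mathbf R}_m$ is a function of the phase $x_m$ that is locally constant outside a finite set of $z$ breakpoints.

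Put $\omega=(2c)^{2z+1}+3$. There are reduced fractions $a/q$ with $q$ arbitrarily large and $0<|\alpha-a/q|<q^{-\omega}$. Call $m\geq 0$ *critical* if $m+q\le q^{\omega-2}$ and $\widehat{\mathbf R}_m\neq\widehat{\mathbf R}_{m+q}$. For a critical $m$, the short closed arc from $x_m$ to $x_{m+q}$ contains a breakpoint.

Each such arc lies within $q^{-2}$ of $ma/q$ on the circle, so arcs for different residues modulo $q$ are disjoint. Arcs for the same residue follow one another and share only endpoints. Each breakpoint thus lies in at most two arcs, and there are at most $2z$ critical offsets.

For $0\le i\le2z$, let $n_i=q^{2(2c)^i}$. The $2z+1$ intervals $[\sqrt{n_i},n_i^c)$ are disjoint and lie below $q^{\omega-2}-q$. One of them, say $[\sqrt n,n^c)$, contains no critical offset. On this interval, $\widehat{\mathbf R}_m$ depends only on $m\bmod q$.

For $v\in\{0,1\}^n$, record the traces at the last $\sqrt n$ positions of $\mathrm{BOS}\,v$, together with the histogram of the pairs (trace, position modulo $q$) at all earlier positions. This record and the remaining tokens determine the states at all positions in $(n,n^c)$. Since $q\le\sqrt n$, the record has $O(\sqrt n\log n)$ bits.

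For large $q$, two distinct strings $v,v'\in\{0,1\}^n$ therefore have the same record. The transformer gives the same answer on $vv$ and $v'v$, although only the first is in Copy. This contradiction shows that $\mathrm{Copy}\in\mathrm{TC}^0\setminus\mathrm{pSMAT}[\Theta]$. ∎
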